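# LOCAL LINEAR CONVERGENCE OF AN INEXACT LEVENBERG-MARQUARDT METHOD AT SINGULAR ZEROS OF CONSTANT ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that solving the Levenberg-Marquardt (LM) system inexactly can improve local convergence. We consider zeros of constant order $m\ge2$, where a Hölderian local error bound of order $\gamma=1/m$ holds and is tight along the manifold defined by the regular equations. Let $F$ be of class $C^{m+1}$ and $0\le\lambda_k\le\|F_k\|^\alpha$. Let the conjugate gradient method, in exact arithmetic, be stopped as soon as its residual is at most $\|F_k\|^{\alpha+\theta}$. If $|\alpha+\theta-2|<\gamma$ and $\theta<\gamma$, the iterates converge R-linearly from every starting point near the zero. For $\lambda_k=0$, the interval for $\alpha+\theta$ cannot be enlarged at either end. The choice $\alpha=2$, $\theta=0$ works for all orders, whereas no exponent does so for the exact method with $\lambda_k=\|F_k\|^\alpha$. We also treat Hölderian $m$th derivatives and parameters based on $\|J_k^TF_k\|$.

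*2020 Mathematics Subject Classification.* 65H10, 65K05, 90C30.

*Key words and phrases.* Nonlinear equations, inexact Levenberg-Marquardt method, singular solution, Hölderian local error bound, conjugate gradient method.

## 1. Introduction

We are concerned with the nonlinear equations
$$F(x)=0,\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^l$ has Jacobian $J$ and a nonempty solution set $X^*$. Norms are Euclidean, and $N(x^*,b)$ is the closed ball of radius $b$ about $x^*\in X^*$.

With $F_k=F(x_k)$ and $J_k=J(x_k)$, the inexact Levenberg-Marquardt (LM) method reads
$$x_{k+1}=x_k+d_k,\qquad (J_k^TJ_k+\lambda_kI)d_k=-J_k^TF_k+p_k.\tag{2}$$
Here $\lambda_k\ge0$ is the LM parameter and $p_k$ is the perturbation vector. The method is exact if $p_k=0$. Under the local error bound condition, Yamashita and Fukushima [16] proved that the exact method with $\lambda_k=\|F_k\|^2$ converges quadratically. The admissible size of $p_k$ under that condition was studied in [2, 5, 6].

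Wang and Fan [15] assumed only the Hölderian local error bound
$$\operatorname{dist}(x,X^*)\le\kappa\|F(x)\|^\gamma\quad\text{for all $x$ near }x^*,\tag{3}$$
together with a Hölderian Jacobian. For $\lambda_k=\|F_k\|^\alpha$ and $\|p_k\|=\|F_k\|^{\alpha+\theta}$, and for the corresponding powers of $\|J_k^TF_k\|$, they derived formulas for the convergence order. These orders are nondecreasing in $\theta$ and never exceed $2\gamma$. The later superlinear result of Symoens et al. [14] requires $\gamma>(\sqrt5-1)/2$.

However, if $J$ is Lipschitz continuous and has a nontrivial kernel at an isolated zero, then $\gamma\le1/2$ [1, Proposition 1]. The above results therefore do not establish convergence at such zeros. The Powell singular function, which motivates [15], is an example.

In these analyses $p_k$ is an error to be kept small. We ask whether it can help: *can an inexact LM method converge linearly at singular zeros where the exact method does not, and how inexact must it be?* We answer this question for the following class of zeros.

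**Definition 1.1.** Let $m\ge2$ be an integer and $M=\{x:J(x^*)^TF(x)=0\}$. The zero $x^*$ has *constant order $m$* if, for some $\kappa>0$, (3) holds with $\gamma=1/m$ and
$$\|F(x)\|\le\kappa\operatorname{dist}(x,X^*)^m\quad\text{for all $x\in M$ near }x^*.\tag{4}$$

This adapts to equations the notion of constant order growth along a ravine, due to Davis et al. [3]. For smooth $F$ and $m=2$, condition (4) is automatic if $J$ has constant rank on $X^*$, as it does for the Powell singular function. Also, every isolated zero of an analytic map with $\dim\ker J(x^*)=1$ has constant order $m$ for some $m$. Both facts are checked in Corollary 1.

We generate $p_k$ by the usual inner solver. Apply the conjugate gradient (CG) method, started at zero and in exact arithmetic, to $(J_k^TJ_k+\lambda_kI)d=-J_k^TF_k$. Given a tolerance $\omega_k$, let $d_k$ be the *first* CG iterate, possibly zero, whose residual satisfies
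$$\|p_k\|\le\omega_k.\tag{5}$$
If $F_k=0$, put $d_k=0$. We call this the *truncated LM method*. It uses no line search.

A method is called *locally linearly convergent* at $x^*$ if there are $b,C>0$ and $q\in(0,1)$ such that, for every $x_0\in N(x^*,b)$, the iterates converge to some $\hat x\in X^*$ and
$$\|x_k-\hat x\|\le Cq^k\operatorname{dist}(x_0,X^*),\qquad k\ge0.\tag{6}$$

We prove (6) at zeros of constant order $m$ of $C^{m+1}$ maps, for $0\le\lambda_k\le\|F_k\|^\alpha$ and $\omega_k=\|F_k\|^{\alpha+\theta}$ with $|\alpha+\theta-2|<\gamma$ and $\theta<\gamma$. The upper bound on $\alpha+\theta$ is needed: if $\lambda_k=0$ and $\alpha+\theta\ge2+\gamma$, the method can cycle arbitrarily close to the zero. We also give a polynomial with a zero of constant order four at which the exact method with $\lambda_k=\|F_k\|^2$ is unstable, although truncation at $\omega_k=\|F_k\|^2$ yields (6).

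Earlier results at singular zeros are of three kinds.

- Newton's method and its inexact and LM variants converge linearly from cones or starlike domains, under regularity conditions on higher derivatives [7, 11, 12]. Newton's method can fail without such conditions [8]. Our result holds on a full neighbourhood, and allows the Jacobian to be singular throughout it.
- Under the Łojasiewicz gradient inequality, the LM method with a small exponent $\alpha$ converges from a full neighbourhood [1]. The guaranteed rate is sublinear when the local error bound fails.
- Gradient descent with a schedule of short and long steps reaches accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ gradients under constant order growth along a ravine [3]. For zero-residual least squares, we obtain $O(\log(1/\varepsilon))$ Jacobian-vector products, with a constant depending on $F$ and $n$. An LM-type method with controlled step sizes converges linearly under the weak alignment condition of [4], but that condition already fails for $F(x)=x^3$.

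Our proof builds on two known ideas. Hanke [9] used the monotone error decrease of truncated CG in nonlinear inverse problems. Rebjock and Boumal [13] showed that truncated CG avoids a failure of exact trust-region steps under the Polyak-Łojasiewicz condition, because it ignores small eigenvalues. In our setting the small eigenvalues must sometimes be used. We show that truncated CG returns either a very short step or a long one. It thus produces by itself the alternation that is imposed in [3].

Section 2 proves linear convergence for parameters based on $\|F_k\|$, and Section 3 for parameters based on $\|J_k^TF_k\|$. Section 4 gives the counterexamples, and Section 5 contains concluding remarks.

## 2. Convergence rate of the truncated LM method with $\lambda_k\le\|F_k\|^\alpha$

In this section we take
$$0\le\lambda_k\le\|F_k\|^\alpha,\qquad\omega_k=\|F_k\|^{\alpha+\theta},\tag{7}$$
where $\alpha>0$ and $\theta$ may have either sign or vanish.

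**Assumption 2.1.** (a) The zero $x^*$ has constant order $m\ge2$, and $\gamma=1/m$.

(b) $F$ is $m$ times differentiable near $x^*$, and its $m$th derivative is Hölderian continuous of order $v\in(0,1]$.

If $F$ is of class $C^{m+1}$, we may take $v=1$. We put
$$\bar\tau=2-\gamma+2v\gamma.\tag{8}$$

We first introduce coordinates. Let $r=\operatorname{rank}J(x^*)$, and let $J(x^*)=U_1\Sigma_1V_1^T$ be a compact singular value decomposition. Complete $U_1$ and $V_1$ to orthogonal matrices $(U_1,U_2)$ and $(V_1,V_2)$, omitting empty blocks. The map
$$x\mapsto(w,z)=\big(U_1^TF(x),\,V_2^T(x-x^*)\big)$$
has a nonsingular derivative at $x^*$. Its local inverse $\Psi(w,z)$ is as smooth as $F$, and satisfies $V_2^T\Psi_z=I$ and $\Psi_z(0,0)=V_2$. With $H=U_2^TF\circ\Psi$, we have at $x=\Psi(w,z)$
$$F=U_1w+U_2H,\qquad J\Psi_w=U_1+U_2H_w,\qquad J\Psi_z=U_2H_z.\tag{9}$$

In these coordinates $M$ is $\{w=0\}$, and $X^*$ is $\{0\}\times Z$ with $Z=\{z:H(0,z)=0\}$. Let $\bar z$ be a point of $Z$ closest to $z$, and write
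$$h=z-\bar z,\qquad t=\|h\|,\qquad D=\operatorname{dist}(x,X^*),\qquad g=J(x)^TF(x).$$

Below, $c$ and $C$ are positive constants independent of $x$, which may change from line to line. The notation $A\asymp B$ means $cB\le A\le CB$, and $o(\cdot)$ refers to $x\to x^*$.

**Lemma 2.2.** *Under Assumption 2.1, the following hold for all $x$ near $x^*$.*

(i) *$D\asymp\|w\|+t$ and $\|F\|\asymp\|w\|+t^m$.*

(ii) *The $r$ largest eigenvalues of $J^TJ$ are at least $c$, and the others are at most $C(t^{2m-2}+\|F\|^2)$.*

(iii) *There are vectors $e$ and $E$ such that $F=Je+E$ and*
$$\|e\|\le CD,\qquad\|me-V_2h\|\le C\|w\|+o(t),\qquad\|E\|\le C(t^{m+v}+D\|F\|).$$

(iv) *For every $d\in\mathbb R^n$,*
$$t^m\le C\big(\|F+Jd\|+\|w\|^2+(t^{m-1}+\|w\|)\|d\|\big).$$

(v) *$\|F\|^{2-\gamma}\le C\|g\|$, $\;D\le C\|g\|^{1/(2m-1)}$, and $D\asymp t+\|g\|$.*

**Proof.** Since $\Psi$ is bi-Lipschitz, $D\asymp\|w\|+t$. Applying (3) and (4) at $\Psi(0,z)$ gives $\|H(0,z)\|\asymp t^m$. As $H$ is Lipschitz and $\|F\|^2=\|w\|^2+\|H\|^2$, we obtain (i).

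For $z'$ near $\bar z$ we have $\|H(0,z')\|\le C\|z'-\bar z\|^m$. Hence the derivatives of $H(0,\cdot)$ of order less than $m$ vanish at $\bar z$. Taylor expansion of $H(0,\cdot)$ and $H_z(0,\cdot)$ at $\bar z$ yields
$$\|H_z(0,z)\|\le Ct^{m-1},\qquad\|H(0,z)-\gamma H_z(0,z)h\|\le Ct^{m+v}.\tag{10}$$
Since $H$ is of class $C^2$, we also have
$$H(w,z)-H_w(w,z)w=H(0,z)+O(\|w\|^2),\qquad H_z(w,z)=H_z(0,z)+O(\|w\|).\tag{11}$$

By (9)–(11), the restriction of $J$ to the $(n-r)$-dimensional range of $\Psi_z$ has norm at most $C(t^{m-1}+\|w\|)$. The Courant-Fischer theorem gives the upper bound in (ii). The lower bound holds by continuity.

For (iii), take $e=\Psi_ww+\gamma\Psi_zh$. The bounds on $e$ follow from (i) and $\Psi_z(0,0)=V_2$. By (9), $E=U_2(H-H_ww-\gamma H_zh)$. So (10) and (11) give
$$\|E\|\le C(t^{m+v}+t\|w\|+\|w\|^2)\le C(t^{m+v}+D\|F\|).$$

For (iv), write $d=\Psi_w\dot w+\Psi_z\dot z$, where $\dot z=V_2^Td$. By (9),
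$$(U_2^T-H_wU_1^T)(F+Jd)=H-H_ww+H_z\dot z.$$
Now use (10), (11) and $\|H(0,z)\|\ge ct^m$.

Finally, (i) and (iii) give $\|E\|=o(\|F\|)$. Hence $e^Tg=\|F\|^2-E^TF\ge\frac12\|F\|^2$, and therefore $\|F\|^2\le CD\|g\|$. Together with (3), this proves the first two claims of (v). It also gives $\|w\|^2\le C(\|w\|+t)\|g\|$, so that $\|w\|\le C(t+\|g\|)$. Since $\|g\|\le CD$, the last claim follows. $\square$

The next lemma concerns CG alone. Part (i) is a counterpart, for the test (5), of the monotonicity property used in [9]. Part (ii) is the dichotomy between short and long steps.

**Lemma 2.3.** *Let $A$ be a matrix with $n$ columns, $f$ a vector, $g=A^Tf$ and $\omega>0$. Let $d$ be the first CG iterate for $A^TAd=-g$, started at zero, such that $\|A^TAd+g\|\le\omega$.*

(i) *For every $e\in\mathbb R^n$,*
$$2e^Td+\|d\|^2\le\frac{\sqrt n\,\|f-Ae\|^2}{\omega}\,\|d\|.$$

(ii) *Let $a,\delta>0$, and suppose that each eigenvalue of $A^TA$ is at most $\delta$ or at least $a$. Then*
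$$\|d\|\le\frac{11n}{a}\|g\|\qquad\text{or}\qquad\|d\|>\frac{\omega}{4n\delta}.$$

**Proof.** Let $B=A^TA$, and let $0=d^0,\dots,d^j=d$ be the CG iterates. Put $s^i=f+Ad^i$ and $p^i=A^Ts^i$. We may assume $j\ge1$. Then
$$\|p^j\|\le\omega<\|p^i\|\quad(i<j),$$
and in particular $\omega<\|g\|$.

We use the standard properties of CG [10], which also hold for singular $B$ because $g$ lies in its range. Namely, $j\le n$, the residuals $p^0,\dots,p^j$ are mutually orthogonal, and $d^i$ minimizes $\|f+Ay\|$ over $y\in\operatorname{span}\{p^0,\dots,p^{i-1}\}$.

Put $\Delta_i=\|A(d-d^i)\|^2=\|s^i\|^2-\|s^j\|^2$. For $i<j$, orthogonality gives
$$d^Tp^i=(d-d^i)^T(p^i-p^j)=-\Delta_i.$$
Thus
$$d=-\sum_{i<j}\frac{\Delta_i}{\|p^i\|^2}\,p^i,\qquad\|d\|^2=\sum_{i<j}\frac{\Delta_i^2}{\|p^i\|^2}.\tag{12}$$
The same expansion holds for an earlier iterate $d^{j'}$, with $j'$ in place of $j$ and $\|s^i\|^2-\|s^{j'}\|^2\in[0,\Delta_i]$ in place of $\Delta_i$. Consequently $\|d-d^{j'}\|\le\|d\|$ for all $j'\le j$.

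(i) Let $u=f-Ae$. Since $d^i\perp p^i$,
$$2e^Tp^i=2(e+d^i)^Tp^i=2(s^i-u)^Ts^i\ge\|s^i\|^2-\|u\|^2\ge\Delta_i-\|u\|^2.$$
By (12) and the Cauchy-Schwarz inequality,
$$2e^Td\le-\|d\|^2+\frac{\|u\|^2}{\omega}\sum_{i<j}\frac{\Delta_i}{\|p^i\|}\le-\|d\|^2+\frac{\sqrt n\,\|u\|^2}{\omega}\|d\|.$$

(ii) Suppose that $\delta\|d\|\le\omega/(4n)$. Let $P$ be the spectral projector of $B$ for the eigenvalues at most $\delta$. For $i<j$, the identity $B(d-d^i)=p^j-p^i$ gives
$$\|Pp^i\|\le\omega+\delta\|d\|\le\tfrac54\omega.$$
Splitting $d-d^i$ by $P$ and $I-P$, we also get
$$\Delta_i\le\delta\|d\|^2+\frac{\|p^j-p^i\|^2}{a}\le\Big(\frac{\|d\|}{4n\omega}+\frac4a\Big)\|p^i\|^2.$$
It follows from (12) that $\|Pd\|\le\frac5{16}\|d\|+5n\omega/a$. Moreover,
$$\|(I-P)d\|\le\|p^j-g\|/a\le2\|g\|/a.$$
Adding these bounds gives $\frac{11}{16}\|d\|\le7n\|g\|/a$, which implies the first alternative. $\square$

We now analyse one step $x_+=x+d$, and mark quantities at $x_+$ by a subscript $+$. To cover Section 3 as well, we require only that $\lambda\ge0$ and $\omega$ satisfy
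$$\omega\le\kappa_1\|g\|^{1+\mu},\qquad\|F\|^{\bar\tau}+\lambda D\le\kappa_1\|F\|^\mu\,\omega,\tag{13}$$
for fixed $\kappa_1>0$ and $\mu\in(0,\frac12]$. All estimates are uniform over such $\lambda$ and $\omega$.

**Lemma 2.4.** *Under Assumption 2.1, there are $C_1>0$ and $q_0\in(0,1)$ with the following property. If $x\notin X^*$ is sufficiently close to $x^*$ and (13) holds, then $\|d\|\le CD$ and at least one of the following holds:*

(S) *$\|d\|\le C_1\|g\|$ and $\|g_+\|\le C\|g\|^{1+\mu}$;*

(L) *$t_+\le q_0t$ and $\|g_+\|\le Ct^2$.*

**Proof.** Take $e$ and $E$ from Lemma 2.2. Since $t\le CD\le C\|F\|^\gamma$ and $\bar\tau\le2+\gamma$, we have $D\|F\|^2\le C\|F\|^{\bar\tau}$ and
$$\|E\|^2\le CD\big(t^{2m+2v-1}+D\|F\|^2\big)\le CD\|F\|^{\bar\tau}.$$
Hence (13) gives
$$\|E\|^2=o(D\omega),\qquad(\lambda+\|F\|^2)D=o(\omega).\tag{14}$$

Apply Lemma 2.3 with
$$A=\begin{pmatrix}J\\ \sqrt\lambda\,I\end{pmatrix},\qquad f=\begin{pmatrix}F\\0\end{pmatrix}.$$
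Here $\|f-Ae\|^2=\|E\|^2+\lambda\|e\|^2=o(D\omega)$. Therefore
$$2e^Td+\|d\|^2\le o(D)\|d\|,\tag{15}$$
and in particular $\|d\|\le CD$.

Let $s=F+Jd=J(e+d)+E$, and let $p$ be the final CG residual. Then $J^Ts=p-\lambda d$, so $\|J^Ts\|\le2\omega$ by (14). From $\|s\|^2=(e+d)^TJ^Ts+E^Ts$ and (14), we obtain
$$\|s\|^2\le CD\omega.\tag{16}$$

By Lemma 2.2(ii), we may use Lemma 2.3(ii) with a constant $a$ and $\delta=\lambda+C(t^{2m-2}+\|F\|^2)$. Put $C_1=11n/a$.

*Case 1: $\|d\|\le C_1\|g\|$.* We have $F_+=s+O(\|d\|^2)$ and $J_+=J+O(\|d\|)$. Also $\|F\|\le C\|g\|^{1/2}$ by Lemma 2.2(v). Hence
$$\|g_+\|\le2\omega+C\|d\|(\|F\|+\|d\|)\le C\|g\|^{1+\mu},$$
which proves (S).

*Case 2: $\omega<4n\delta\|d\|$.* By (14), $(\lambda+\|F\|^2)\|d\|=o(\omega)$. Thus
$$\omega\le Ct^{2m-2}\|d\|.\tag{17}$$
In particular $t>0$. Combining (14) and (17) gives $\|F\|^2D=o(t^{2m-2}D)$. So $\|w\|\le\|F\|=o(t^{m-1})$, and $D\le Ct$. Now Lemma 2.2(iv), (16) and (17) yield
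$$t^m\le C\big(t^{m-1/2}\|d\|^{1/2}+t^{m-1}\|d\|\big)+o(t^m).$$
Therefore $\|d\|\ge ct$.

By Lemma 2.2(iii), $V_2h=me+o(t)$. Since $z_+-\bar z=h+V_2^Td$, it follows from (15) that
$$\begin{aligned}
t_+^2&\le t^2+2m\,e^Td+\|d\|^2+o(t)\|d\|\\
&\le t^2-(m-1)\|d\|^2+o(t)\|d\|\\
&\le t^2-\tfrac12\|d\|^2\le q_0^2t^2
\end{aligned}$$
for a constant $q_0\in(0,1)$. Finally, (16) and (17) give $\|s\|\le Ct^m$. Thus $\|g_+\|\le C(\|s\|+\|d\|^2)\le Ct^2$, which proves (L). $\square$

**Lemma 2.5.** *Under Assumption 2.1, suppose that (13) holds at every iterate $x_k\notin X^*$ in a fixed neighbourhood of $x^*$. Then the truncated LM method is locally linearly convergent at $x^*$.*

**Proof.** Put $\rho=t+2C_1\|g\|$, so that $\rho\asymp D$ by Lemma 2.2(v). Let $q_1=(1+q_0)/2$ and $\beta=1+\mu/2$, and fix an integer $L$ with $\beta^L\ge2(2m-1)$. Consider steps taken from a sufficiently small ball $N(x^*,b_1)$.

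A step of type (L) satisfies $\rho_+\le q_0t+Ct^2\le q_1\rho$. A step of type (S) satisfies
$$\|g_+\|\le\|g\|^\beta\le\tfrac12\|g\|,\qquad t_+\le t+C_1\|g\|,$$
and hence $\rho_+\le\rho$. After $L$ consecutive steps of type (S), Lemma 2.2(v) gives
$$\rho_{k+L}\le C\|g_{k+L}\|^{1/(2m-1)}\le C\|g_k\|^2\le q_1\rho_k.$$
If a solution is reached, $\rho$ vanishes from then on. So in all cases $\rho$ is nonincreasing and decreases by the factor $q_1$ over any $L$ steps.

Thus, if $x_0,\dots,x_k\in N(x^*,b_1)$, then
$$\|d_i\|\le Cq_1^{\lfloor i/L\rfloor}\operatorname{dist}(x_0,X^*)\qquad(i\le k).$$
This gives $\|x_{k+1}-x^*\|\le C\|x_0-x^*\|$ with $C$ independent of $k$. By induction, all iterates stay in $N(x^*,b_1)$ when $x_0$ is close enough to $x^*$. They then converge, and the limit lies in $X^*$ because $\rho_k\to0$. Summing the bounds on $\|d_i\|$ over $i\ge k$ gives (6) with $q=q_1^{1/L}$. $\square$

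**Theorem 2.6.** *Under Assumption 2.1, if*
$$2-\gamma<\alpha+\theta<2-\gamma+2v\gamma\qquad\text{and}\qquad\theta<\gamma,\tag{18}$$
*then the truncated LM method with (7) is locally linearly convergent at $x^*$.*

**Proof.** Let $\tau=\alpha+\theta$ and
$$\mu=\min\Big\{\frac12,\ \frac{\tau}{2-\gamma}-1,\ \bar\tau-\tau,\ \gamma-\theta\Big\}>0.$$
Near $x^*$, Lemma 2.2(v) gives $\omega=\|F\|^\tau\le C\|g\|^{1+\mu}$. We also have $\|F\|^{\bar\tau}\le\|F\|^\mu\omega$, and (3) gives $\lambda D\le C\|F\|^{\alpha+\gamma}\le C\|F\|^\mu\omega$. So (13) holds and Lemma 2.5 applies. $\square$

For $v=1$, the pair $(\alpha,\theta)=(2,0)$ satisfies (18) for every $m$. The order of the zero therefore need not be known.

**Corollary 1.** *Let $0\le\lambda_k\le\|F_k\|^2$ and $\omega_k=\|F_k\|^2$. The truncated LM method is locally linearly convergent at every zero of constant order $m$ of a $C^{m+1}$ map. This includes the following cases:*

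(i) *$F$ is of class $C^3$, (3) holds with $\gamma=1/2$, and $J$ has constant rank on $X^*$ near $x^*$;*

(ii) *$F$ is analytic, $x^*$ is an isolated zero, and $\dim\ker J(x^*)=1$.*

*For fixed $F$ and $x_0$ near $x^*$, accuracy $\varepsilon$ is reached with $O(\log(1/\varepsilon))$ evaluations of $F$ and products of $J$ or $J^T$ with a vector.*

**Proof.** The first statement follows from Theorem 2.6. The last holds because each step takes at most $n$ CG iterations.

By (9), $\operatorname{rank}J=r+\operatorname{rank}H_z$. In case (i), it follows that $H_z(0,\cdot)$ vanishes on $Z$ near zero. Hence $\|H(0,z)\|\le Ct^2$, which is (4).

In case (ii), $H(0,\cdot)$ is an analytic function of one variable. It is not identically zero, and it vanishes at zero together with its derivative. So $\|H(0,z)\|\asymp|z|^m$ for some $m\ge2$. Then $\|F\|\asymp\|w\|+|z|^m$, which gives (3) and (4). $\square$

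## 3. Convergence rate of the truncated LM method with $\lambda_k\le\|J_k^TF_k\|^\alpha$

We turn to the second family of parameters in [15], and take
$$0\le\lambda_k\le\|J_k^TF_k\|^\alpha,\qquad\omega_k=\|J_k^TF_k\|^{\alpha+\theta}.\tag{19}$$
By Lemma 2.2(v), $\omega_k>0$ at every point near $x^*$ that is not a solution.

**Theorem 3.1.** *Under Assumption 2.1, if*
$$1<\alpha+\theta<1+\frac{2v\gamma}{2-\gamma}\qquad\text{and}\qquad\theta<\frac{\gamma}{2-\gamma},\tag{20}$$
*then the truncated LM method with (19) is locally linearly convergent at $x^*$.*

**Proof.** Let $\tau=\alpha+\theta$. Since $\gamma/(2-\gamma)=1/(2m-1)$, condition (20) gives
$$\mu=\min\Big\{\frac12,\ \tau-1,\ \bar\tau-(2-\gamma)\tau,\ \frac1{2m-1}-\theta\Big\}>0.$$
Near $x^*$ we have $\omega=\|g\|^\tau\le\|g\|^{1+\mu}$. By Lemma 2.2(v) and $\|g\|\le C\|F\|$,
$$\|F\|^{\bar\tau}\le\|F\|^{\mu+(2-\gamma)\tau}\le C\|F\|^\mu\omega,\qquad\lambda D\le C\|g\|^{\alpha+1/(2m-1)}\le C\|F\|^\mu\omega.$$
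So (13) holds and Lemma 2.5 applies. $\square$

**Corollary 2.** *Under Assumption 2.1 with $v=1$, the choice $\lambda_k=\|J_k^TF_k\|$, $\omega_k=\|J_k^TF_k\|^{1+\theta}$ gives local linear convergence whenever $0<\theta<1/(2m-1)$.*

## 4. Sharpness of the inexactness level

In this section we show that convergence can be lost when the linear system is solved too loosely or too accurately. We first record when CG in two variables runs to completion.

**Lemma 4.1.** *Let $n=2$, and let $B=J^TJ+\lambda I$ have eigenvalues $b_1,b_2$ with $0<b_2\le b_1/4$. Let $g_{(1)},g_{(2)}$ be the coordinates of $g$ in a corresponding orthonormal eigenbasis. If $2\omega<|g_{(2)}|\le|g_{(1)}|$, then the truncated step equals the exact step.*

**Proof.** The first two residuals are $p^0=g$ and $p^1=g-\zeta Bg$, where $\zeta=\|g\|^2/g^TBg\le2/b_1$. We have $\|p^0\|>\omega$ and $\|p^1\|\ge(1-\zeta b_2)|g_{(2)}|>\omega$. So CG takes two iterations. $\square$

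**Theorem 4.2.** *Let $m\ge2$, $\gamma=1/m$, $v\in(0,1]$ and $\lambda_k=0$. Suppose that either*

- *$\omega_k=\|F_k\|^\tau$ with $\tau\notin(2-\gamma,\ \bar\tau)$, or*
- *$\omega_k=\|J_k^TF_k\|^\tau$ with $\tau\notin(1,\ \bar\tau/(2-\gamma))$.*

*Then there is a map $F$, polynomial if $v=1$, which satisfies Assumption 2.1 at its only zero $x^*=0$ and has the following property. Every neighbourhood of $x^*$ contains a point $x_0\ne x^*$ from which the truncated LM sequence is constant or has period two.*

**Proof.** Suppose first that $\tau$ is at or below the left endpoint. Take $n=1$ and $F(x)=(x/m)^m$. Then $|g|=|F|^{2-\gamma}\le\omega$ for all small $x\neq0$, so the step is zero.

Now let $\tau$ be at or above the right endpoint. Write $x=(\xi,\eta)$ and define
$$R_1=\xi^{m-2}(3\xi^2+\eta^2),\qquad R_2=\eta^{m-2}\big((2m-5)\eta^2-(2m-1)\xi^2\big).$$
These forms of degree $m$ have no common real zero other than the origin. Let $\psi=\xi$ if $v=1$, and $\psi=(\xi^4+(\xi^2-\eta^2)^2)^{v/4}$ otherwise. For $K>0$, put
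$$F=(R_1,\ R_2+K\psi R_1)^T.$$
The function $\psi R_1$ is positively homogeneous of degree $m+v$ and smooth away from the origin. Hence Assumption 2.1(b) holds. Also $X^*=\{0\}$ and $\|F(x)\|\asymp\|x\|^m$ near zero, so Assumption 2.1(a) holds.

Let $x=(a,\pm a)$ with $a>0$, and let $\bar d=(0,-2\eta)$. At $x$ we have $\psi_\xi=va^{v-1}$ and $\psi_\eta=0$. Moreover,
$$\begin{aligned}
R_1-2\eta\,\partial_\eta R_1&=3\xi^{m-2}(\xi^2-\eta^2)=0,\\
R_2-2\eta\,\partial_\eta R_2&=(2m-1)(2m-5)\eta^{m-2}(\xi^2-\eta^2)=0.
\end{aligned}$$
It follows that $F+J\bar d=0$.

Let $J_R$ be the Jacobian of $(R_1,R_2)$. The same identities and Euler's formula give $J_R(x)(x+m\bar d)=0$. Since $\partial_\eta R_1\ne0$, the matrix $J_R(x)$ has rank one, and its kernel is spanned by $(1,\pm(1-2m))$. Therefore
$$|\det J|=K|R_1\,\partial_\eta R_1\,\psi_\xi|=8Kv\,a^{2m+v-2}\ne0.$$
So $\bar d$ is the exact step. It interchanges $(a,a)$ and $(a,-a)$.

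It remains to show that CG returns $\bar d$. Fix $K$ and let $a\to0$. Then $a^{1-m}J\to J_R(1,\pm1)$, whose kernel is neither parallel nor orthogonal to $\bar d$. Since $b_1b_2=(\det J)^2$ and $g=-J^TJ\bar d$, we obtain
$$b_1\sim c_1a^{2m-2},\qquad b_2\sim c_2K^2a^{2m+2v-2},$$
$$|g_{(1)}|\sim c_3a^{2m-1},\qquad|g_{(2)}|\sim c_4K^2a^{2m+2v-1}.$$
The tolerance is at most $\|F\|^{\bar\tau}$ under the first rule, and at most $\|g\|^{\bar\tau/(2-\gamma)}$ under the second. In both cases
$$\omega\le(c_5+o(1))\,a^{2m+2v-1}.$$
The positive constants $c_1,\dots,c_5$ do not depend on $K$. Choose $K$ so that $c_4K^2>2c_5$ for both signs. Then Lemma 4.1 applies at $(a,\pm a)$ for all small $a$. $\square$

Thus, for $v=1$ and $\lambda_k=0$, exactly one power of $\|F_k\|$ is a valid tolerance for all orders, namely $\|F_k\|^2$. No power of $\|J_k^TF_k\|$ is valid for all orders. The two families of parameters, which have the same rate formula under the local error bound and a Lipschitz Jacobian [15], therefore differ at singular zeros.

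The next result shows that accurate solves can also fail with a positive LM parameter.

**Theorem 4.3.** *Let*
$$F(\xi,\eta)=\big(\eta-\xi^2,\ \xi^4+\xi(\eta-\xi^2)\big)^T,$$
*whose only zero $x^*=0$ has constant order four. Let $\lambda_k=\Lambda(x_k)$, where $\Lambda$ is continuous and $0\le\Lambda\le\|F\|^2$ near zero. Then there is $b>0$ such that the exact LM iterates leave $N(0,b)$ from some starting points arbitrarily close to zero. The same holds for the truncated method with $\omega_k=\|F_k\|^\tau$ and $\tau>5/2$.*

**Proof.** Put $w=\eta-\xi^2$. Then $M=\{w=0\}$ and $\|F\|\asymp|w|+\xi^4$ near zero, so the order is four. For $\xi>0$, let $\sigma=-w/\xi^{8/3}$, and consider the strip
$$S=\{(\xi,\eta):\ \xi>0,\ 1/8\le\sigma\le8\}.$$
All estimates below are uniform in $S$ as $\xi\to0$. With $a=w+4\xi^3$, we have $\det J=-a$, $a\sim w$ and $\|F\|\sim|w|$. So the exact step $d=(d_\xi,d_\eta)$ is well defined and continuous in $S$ for small $\xi$.

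The vector $u=F+Jd$ has components
$$u_1=w-2\xi d_\xi+d_\eta,\qquad u_2=\xi^4+ad_\xi+\xi u_1.$$
The Newton step, obtained by setting $u=0$, has norm $O(\xi^{4/3})$. The LM step minimizes $\|u\|^2+\lambda\|d\|^2$, and $\lambda=O(\xi^{16/3})$. Comparison with the Newton step gives $\|d\|=O(\xi^{4/3})$ and $\|u\|=O(\xi^4)$.

Take the inner product of $J^Tu+\lambda d=0$ with $(1,2\xi)^T$. This gives $au_2+\lambda(d_\xi+2\xi d_\eta)=0$, and hence
$$(a^2+\lambda)d_\xi=-a\xi^4(1+O(\xi)).$$
Let $\ell=\lambda/\|F\|^2\in[0,1]$. Since $w_+=u_1-d_\xi^2$, we obtain
$$d_\xi=\frac{1+o(1)}{(1+\ell)\sigma}\,\xi^{4/3},\qquad\sigma_+=\frac{1+o(1)}{(1+\ell)^2\sigma^2}.\tag{21}$$
Hence there is $b>0$ such that, on $S\cap\{\xi\le b\}$,
$$\xi_+\ge\xi+\tfrac1{32}\xi^{4/3},\qquad\sigma_+>8\ \text{ if }\sigma=\tfrac18,\qquad\sigma_+<\tfrac18\ \text{ if }\sigma=8.$$

Call a path in $S$ a *crossing* if it joins the two edges of $S$. The image of a crossing contained in $\{\xi\le b\}$ contains another crossing. Fix any $\xi_0\in(0,b)$, start with the crossing $S\cap\{\xi=\xi_0\}$, and repeat this construction. Each repetition raises the minimum of $\xi$ by at least $\xi_0^{4/3}/32$. After finitely many repetitions, the crossing therefore contains a point with $\xi>b$.

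Tracing this point back gives an orbit that starts in $S\cap\{\xi=\xi_0\}$ and stays in $S$ until $\xi>b$. Its starting point tends to zero with $\xi_0$. This proves the first statement.

For the truncated method, we use the notation of Lemma 4.1. In $S$ we have $b_1\to1$, $b_2\asymp w^2$ and $\|g\|\asymp|w|$. The exact step has norm $\asymp|w|^{1/2}$, while its component along the first eigenvector is $O(|w|)$. Thus $|g_{(2)}|\asymp|w|^{5/2}$ and $|g_{(1)}|\asymp|w|$. If $\tau>5/2$, then $\omega=o(|w|^{5/2})$. By Lemma 4.1, the two methods coincide on $S\cap\{\xi\le b\}$ for small $b$. $\square$

**Corollary 3.** *For every $\alpha>0$, there is a polynomial map with a zero of constant order at which the exact LM method with $\lambda_k=\|F_k\|^\alpha$ is not locally linearly convergent.*

**Proof.** For $\alpha\ge2$, use Theorem 4.3. For $\alpha<2$, take $F(x)=x^m$ with $m\alpha<2m-2$. Then
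$$\frac{x_+}{x}=1-\frac{mx^{2m-2}}{m^2x^{2m-2}+|x|^{m\alpha}}\to1\qquad(x\to0),$$
which rules out (6). $\square$

## 5. Conclusions

At zeros of constant order, truncating CG at $\|F_k\|^2$ makes the LM method with $0\le\lambda_k\le\|F_k\|^2$ locally linearly convergent for sufficiently smooth maps. The exact method has this property for no fixed power $\lambda_k=\|F_k\|^\alpha$. Since the convergence proof uses only (13), positive constant factors may be inserted in (7) and (19).

Condition (4) cannot simply be dropped. Let $\phi(\eta)=e^{-1/\eta^2}\sin(1/\eta)$ with $\phi(0)=0$. The smooth function $F(\xi,\eta)=\xi(\xi-\phi(\eta))$ satisfies (3) with $\gamma=1/2$. But $J^TF=0\ne F$ at $(\phi(\eta)/2,\eta)$ whenever $\phi'(\eta)=0\ne\phi(\eta)$, and such points accumulate at the origin.

The convergence results concern the perturbation vectors produced by CG in exact arithmetic, and do not cover arbitrary vectors satisfying (5). The constants in (6) depend on $n$. We do not claim that the bounds on $\theta$ in (18) and (20) are optimal, and the upper endpoints for $\alpha+\theta$ have been shown to be sharp only for $\lambda_k=0$.
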